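# Monte Carlo Sample Size and Learning in Sequential Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian controller may choose its setting in period $t$ by minimizing the average loss over $m_t$ draws from the predictive distribution. We ask how $m_t$ should grow if the controller is to attain the one-step expected loss available when the parameter is known. Settings range over a compact set, the parameter is drawn from the controller's proper prior, and the loss satisfies mild continuity and integrability conditions.

For independent draws and no covariates, the excess loss tends to zero in probability in every problem if and only if $m_t\to\infty$ and $\sum_t z^{m_t}$ has radius of convergence $\rho=0$. When $m_t\to\infty$ and there are $K$ settings, the worst-case probability of failing to learn is exactly $\min\{1,(K-1)\rho\}$. A second, stricter criterion covers covariates and lagged responses that do not drift to infinity. The sufficient conditions extend to Gibbs samplers with fixed spacing that start near the posterior, with no assumption on their mixing. We also find the best worst-case rate for nondecreasing $m_t$ with finitely many settings and bounded loss, and the exact critical radius for a normal regression with a bounded dose.

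## 1 Introduction

The settings chosen by a controller determine both its present loss and its future data. Let the response in period $t$ be

$$y_t=h(s_t,w_t,\theta,e_t),\qquad t=1,2,\ldots,\tag{1.1}$$

where $w_t$ is the setting, $s_t$ collects lagged and uncontrollable variables, $\theta$ is unknown, and the $e_t$ are i.i.d. errors. Sequential updating chooses $w_t$ to minimize the predictive expected loss (p. e. l.) of the current period. Chen, Geisser and Geyer (1993) replace the p. e. l. by an average over $m$ simulated parameters and errors. They prove that, within one period, its minimizer approaches the exact one as $m\to\infty$.

Over many periods, the exact rule may be a poor thing to approximate. It can settle on an inferior setting and never collect the data that would correct it (Rothschild, 1974; Easley and Kiefer, 1988). Kaji, Kandori and Yamamoto (2026) show that this happens with probability one in some normal regressions. Simulation error can dislodge such a setting, but it also causes mistakes of its own. We therefore ask: *for which sequences of Monte Carlo sample sizes $m_t$ does the procedure learn to control the system?*

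Chen, Geisser and Geyer distinguish their method from simulated annealing. Once the loop is closed, however, $m_t$ acts as an inverse temperature. Our answer resembles the cooling criterion of Hajek (1988), and is stated in terms of the radius of convergence $\rho$ of $\sum_t z^{m_t}$. With two settings, no covariates, and $m_t\to\infty$ independent draws, $\rho$ is itself the worst-case probability of failure. It is $0$ if $m_t=o(\log t)$, it is $e^{-1/c}$ if $m_t\sim c\log t$, and it is $1$ if $m_t$ grows like a power of $t$.

The closest earlier work concerns Thompson (1933) sampling, which acts on one parameter draw. Leike, Lattimore, Orseau and Hutter (2016) prove its asymptotic optimality in countable classes of environments. Kalkanli and Ozgur (2020) study its convergence for countable action sets, assuming sublinear Bayesian regret. Phan, Abbasi-Yadkori and Domke (2019) show that approximate posteriors can make it fail. Averages of several draws were considered by Pant, Hegde and Srinivas (2022), who bound the regret for a fixed number of draws under Gaussian priors, and were studied empirically by Do, Adebiyi and Zhang (2024). Logarithmic schedules also appear as sufficient conditions for Boltzmann exploration (Singh, Jaakkola, Littman and Szepesvári, 2000). We know of no earlier necessary and sufficient condition on the Monte Carlo sample size, and no earlier exact failure probability.

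Section 2 gives the general theory. Section 3 applies it to autoregressive models and finds the critical radius in a dose problem. Section 4 evaluates the formulas numerically.

## 2 Monte Carlo Sequential Updating in Closed Loop

### 2.1 The Procedure

Let $w$ range over a compact metric space $W$, let $s$ range over a closed subset $S$ of a Euclidean space, and write $x=(s,w)$. The parameter and the errors take values in standard Borel spaces. They have a proper prior $\pi$ and a known law $\nu$, respectively, so an unknown error scale is part of $\theta$. All probabilities refer to the joint law in which $\theta$ is drawn from $\pi$.

The model $h$ and the real-valued loss $L(x,y)$ are Borel. Define

$$\ell(x,\theta,e)=L\{x,h(x,\theta,e)\},\qquad r_\theta(x)=\int\ell(x,\theta,e)\,d\nu(e),$$

and define the excess loss by

$$\Delta_t=r_\theta(s_t,w_t)-\min_w r_\theta(s_t,w).$$

Let $D_t$ be the $\sigma$-field generated by $s_1,\ldots,s_t$ and all simulations, settings and responses before period $t$. Let $D_\infty$ be generated by all the $D_t$, and let $\pi_t$ be the posterior given $D_t$, for $t\le\infty$. Given $D_t$, the simulation and setting of period $t$ are independent of $\theta$. The error $e_t$ is independent of $\theta$, $D_t$, and that simulation and setting jointly. We complete all $\sigma$-fields, so that suprema of Borel functions are measurable.

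The controller simulates parameters $\theta_{t1},\ldots,\theta_{tm_t}$ and, independently, i.i.d. errors $e_{t1},\ldots,e_{tm_t}$ from $\nu$. It forms

$$\hat r_t(x)=\frac1{m_t}\sum_{j=1}^{m_t}\ell(x,\theta_{tj},e_{tj})\tag{2.1}$$

and chooses $w_t$ with $\hat r_t(s_t,w_t)\le\inf_w\hat r_t(s_t,w)+\epsilon_t$, where $\epsilon_t\to0$. Two conditions are assumed throughout.

**Condition A.** For each compact $X\subset S\times W$ there is a finite, $\pi\times\nu$-integrable $G(\theta,e)$ with $|\ell(x,\theta,e)|\le G(\theta,e)$ on $X$. For each $x$ and $\theta$, the function $\ell(\cdot,\theta,e)$ is continuous at $x$ for $\nu$-almost all $e$.

This makes $r_\theta$ continuous for almost all $\theta$. It allows zero-one losses.

Call a Markov kernel *positive* for a distribution $\mu$ if it is reversible for $\mu$ and positive semidefinite on $L^2(\mu)$. Examples are an independent draw, a Gibbs update of one block, and an even power of any reversible kernel.

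**Condition B.** Given $D_t$, the $\theta_{tj}$ are read at prescribed steps, with repetition allowed, from a Markov chain $\phi_1,\ldots,\phi_{n_t}$. Its kernels may vary with the step and are positive for $\pi_t$. There are constants $M\ge1$ and $\delta_t\to0$ such that the law $\lambda_t$ of $\phi_1$ satisfies

$$\lambda_t(A)\le M\pi_t(A)+\delta_t,\qquad \pi_t(A)\le M\lambda_t(A)+\delta_t\qquad\text{for all }A.\tag{2.2}$$

The sequences $m_t$ and $n_t$ are deterministic, and any warm-up used to achieve (2.2) is not counted in $n_t$. A systematic Gibbs sampler with $b$ blocks and spacing $k$ has $n_t=1+bk(m_t-1)$. No ergodicity is assumed. Put

$$\rho=\sup\Big\{z\ge0:\sum_t z^{n_t}<\infty\Big\}\in[0,1].\tag{2.3}$$

The *plain rule* is the case of independent draws from $\pi_t$, with $n_t=m_t$ and $\epsilon_t=0$.

A sequence tends to zero *in density* if, for each $\epsilon>0$, its absolute value exceeds $\epsilon$ only on a set of periods of density zero. Equivalently, it tends to zero along a set of density one. For bounded nonnegative sequences, this is the same as convergence of the Cesàro means to zero.

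### 2.2 Four Lemmas

The first lemma bounds the chance that the whole simulation stays in a given set. For a single repeated kernel it follows from the inequality of Blakley and Roy (1965). For Gibbs updates it is related to a counting lemma of Katz and Tao (1999).

**Lemma 1** *For every measurable $A$,*

$$P(\phi_1,\ldots,\phi_{n_t}\in A\mid D_t)\ge\frac1{2M}\{\pi_t(A)-2\delta_t\}_+^{n_t}.$$

**Proof.** Write $\mu=\pi_t$ and $n=n_t$. First let $\phi_1$ have law $\mu$, and let $a=\mu(A)>0$. Put $J(g)=a^{-1}\int_A\log g\,d\mu$.

Let $Q$ be a positive kernel, and let $0\le g\le1$ vanish off $A$, with $J(g)>-\infty$. For $\eta>0$ set $f=1_A/(Qg+\eta)$ and $u=(fg)^{1/2}$. Then

$$a\ge\langle f,Qg\rangle\ge\langle u,Qu\rangle\ge\Big(\int u\,d\mu\Big)^2\ge a^2\exp\{J(g)-J(Qg+\eta)\}.$$

The second inequality uses reversibility and $f(\phi)g(\phi')+g(\phi)f(\phi')\ge2u(\phi)u(\phi')$. The third is positivity applied to $u-\int u\,d\mu$, and the fourth is Jensen's inequality. Letting $\eta\downarrow0$ gives $J(Qg)\ge J(g)+\log a$.

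Take $g_n=1_A$ and $g_i=1_AQ_ig_{i+1}$, where $Q_i$ is the $i$th kernel. The probability of staying in $A$ is $\int g_1\,d\mu\ge ae^{J(g_1)}\ge a^n$.

For the initial law $\lambda_t$, let $B$ be the set on which its absolutely continuous part has density below $1/(2M)$, with a $\mu$-null carrier of its singular part removed. By (2.2), $\mu(B)\le\mu(B)/2+\delta_t$, so $\mu(B)\le2\delta_t$. Off $B$ we have $\lambda_t\ge\mu/(2M)$. Apply the stationary bound to $A\setminus B$. □

For the other lemmas, fix $X=S_0\times W$ with $S_0\subset S$ compact. Let $\|\cdot\|$ be the supremum norm on $X$, and let $\mathcal C(X)$ be the separable space of continuous functions on $X$.

**Lemma 2** *There are measurable $b_k\ge0$ with $\int b_k\,d\pi\le2^{-k}$, and constants $c_k$, such that for all $m$, all fixed $\theta_1,\ldots,\theta_m$ outside one $\pi$-null set, and i.i.d. errors $e_j$,*

$$E\Big\|\frac1m\sum_j\{\ell(\cdot,\theta_j,e_j)-r_{\theta_j}\}\Big\|\le\frac1m\sum_j b_k(\theta_j)+\frac{c_k}{\sqrt m}.$$

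**Proof.** Discard the $\theta$ with $\int G\,d\nu=\infty$. Cover $X$ by $N$ balls of radius $d$ with centers $x^i$. Let $o_i(\theta,e)\le2G$ be the oscillation of $\ell(\cdot,\theta,e)$ on the $i$th ball, and put $o(\theta)=\max_i\int o_i\,d\nu$.

For fixed $\theta$, Condition A gives each point a neighborhood on which the mean oscillation is as small as we please. By the Lebesgue number lemma, $o(\theta)\to0$ as $d\to0$. By dominated convergence, $\int o\,d\pi\to0$.

The norm in the lemma is at most $2m^{-1}\sum_jo(\theta_j)$ plus the absolute values of $2N$ centered averages, namely those of $\ell(x^i,\theta_j,e_j)$ and $o_i(\theta_j,e_j)$. Split the terms according to whether $G\le H$. Each centered average then has mean absolute value at most

$$\frac{2H}{\sqrt m}+\frac4m\sum_j\int G(\theta_j,e)1\{G(\theta_j,e)>H\}\,d\nu.$$

Take $b_k=2o+8N\int G1\{G>H\}\,d\nu$ and $c_k=4NH$, choosing first $d$ small and then $H$ large. □

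Let $C$ be the set of cluster points of those $x_t=(s_t,w_t)$ that lie in $X$. Define

$$\xi_t(d)=1\wedge\sup\{|\hat r_t(x)-r_\theta(x)|:x\in X,\ \operatorname{dist}(x,C)\le d\},$$

with $\sup\emptyset=0$. The first assertion below is a form of the principle that limiting beliefs are correct at limiting actions (Easley and Kiefer, 1988). It explains why mixing is unnecessary: near $C$, a single posterior draw already has nearly the right expected loss.

**Lemma 3** *Almost surely, $r_{\theta'}=r_\theta$ on $C$ for $\pi_\infty$-almost all $\theta'$. Moreover:*

1. *If $m_t\to\infty$ and the random variables $d_t$ tend to zero almost surely, then $\xi_t(d_t)\to0$ in probability.*
2. *If $1/m_t\to0$ in density, then almost surely $\xi_t(d_t)\to0$ in density for every sequence $d_t\to0$.*

**Proof.** Let $B$ belong to a countable base of $X$, and let $Y_i$ be the loss observed at the $i$th visit to $B$, or zero if there is none. Given $\theta$ and the past, $|Y_i|$ is stochastically dominated by $G(\theta,\cdot)$. For almost every $\theta$,

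$$\sum_i\nu(G>i)<\infty,\qquad\sum_i i^{-2}\int(G\wedge i)^2d\nu<\infty,\qquad\int G1\{G>i\}\,d\nu\to0.$$

Truncation at $i$ and the martingale strong law show that the average of the $Y_i$, minus the average of their conditional means, tends to zero. Thus, if $B$ is visited infinitely often,

$$\inf_B r_\theta\le\limsup_n\frac1n\sum_{i\le n}Y_i\le\sup_B r_\theta.$$

The middle term is $D_\infty$-measurable. By disintegration, almost surely the same inequalities hold for $\pi_\infty$-almost all $\theta'$. Taken over all $B$, they determine a continuous function on $C$. This proves the first assertion.

Put $\bar r_t=\int r_{\theta'}\,d\pi_t$ and $q_t(x)=\int|r_{\theta'}(x)-\bar r_t(x)|\,d\pi_t$. Let $\omega_k(\theta')$ be the modulus of continuity of $r_{\theta'}$ on $X$ at distance $1/k$. Apply the martingale convergence theorem to $\omega_k$, $r_{\theta'}(x)$ and $|r_{\theta'}(x)-a|$, for rational $a$ and $x$ in a countable dense set. Then $\bar r_t$ and $q_t$ converge on that set. Their moduli at $1/k$ are at most $2\int\omega_k\,d\pi_t$, whose limit in $t$ decreases to zero with $k$. So almost surely they converge uniformly to $\bar r_\infty$ and $q_\infty$. On $C$ we have $\bar r_\infty=r_\theta$ and $q_\infty=0$.

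Fix $k$ and cover $X$ by $N$ sets of diameter at most $1/k$. Put

$$Z_t=\{x\in X:q_t(x)\le1/(kN)\},\qquad\zeta_t=1\wedge\sup_{Z_t}|\hat r_t-\bar r_t|.$$

The set $Z_t$ is determined by $D_t$. Choosing a point of $Z_t$ in each covering set that meets it gives

$$\int\sup_{Z_t}|r_{\theta'}-\bar r_t|\,d\pi_t\le\frac1k+2\int\omega_k\,d\pi_t.$$

Under a stationary start, every $\theta_{tj}$ has law $\pi_t$. By (2.2), the mean of a $[0,1]$-valued functional is at most $M$ times its stationary mean plus $\delta_t$. Lemma 2 therefore gives

$$E(\zeta_t\mid D_t)\le M\Big\{\frac1k+\int(2\omega_k+b_k)\,d\pi_t+\frac{c_k}{\sqrt{m_t}}\Big\}+\delta_t.\tag{2.4}$$

Whenever $d_t\to0$, the uniform convergence above shows that the $d_t$-neighborhood of $C$ is eventually inside $Z_t$, and that $\xi_t(d_t)\le\zeta_t+o(1)$.

For part 1, take expectations in (2.4), let $t\to\infty$, and then let $k\to\infty$. For part 2, the strong law for bounded martingale differences bounds the upper Cesàro limit of $\zeta_t$ by $M\{1/k+\int(2\omega_k+b_k)\,d\pi_\infty\}$. This tends to zero almost surely as $k\to\infty$. □

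**Lemma 4** *Let $\Gamma\subset\mathcal C(X)$ be convex and Borel, let $V\subset S$ be Borel, and let $\epsilon>0$. Let $I$ be a deterministic set of periods along which $m_t\to\infty$. Almost surely, if*

$$\sum_{t\in I,\ s_t\in V}z^{n_t}=\infty\quad\text{for some }0<z<\pi_\infty(r_{\theta'}\in\Gamma),$$

*then $\hat r_t$ is within $\epsilon$ of $\Gamma$ in infinitely many periods with $s_t\in V$.*

**Proof.** Let $A_k=\{\theta':r_{\theta'}\in\Gamma,\ b_k(\theta')\le\epsilon/4\}$. Almost surely, $b_k\to0$ almost everywhere for $\pi_\infty$, and $\pi_t(A_k)\to\pi_\infty(A_k)$ for all $k$. So for some $k$ we have $\pi_t(A_k)-2\delta_t>z$ eventually.

If the chain stays in $A_k$, the average of the $r_{\theta_{tj}}$ lies in $\Gamma$. For large $t\in I$, Lemma 2 and Markov's inequality then put $\hat r_t$ within $\epsilon$ of this average with probability at least $1/2$. By Lemma 1, the desired event has conditional probability at least $z^{n_t}/(4M)$ in all large periods $t\in I$ with $s_t\in V$. Lévy's conditional Borel–Cantelli lemma finishes the proof. □

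### 2.3 Problems Without Covariates

Suppose that $S$ is a single point, so that $X=W$. Put $v=\liminf_t r_\theta(w_t)$, and say that *learning fails* if $v>\min_w r_\theta(w)$.

**Theorem 1** *Suppose there are no covariates and $m_t\to\infty$. Then $r_\theta(w_t)\to v$ in probability, and for every $w\in W$,*

$$P\{r_\theta(w)<v\mid D_\infty\}\le\rho\quad\text{almost surely}.\tag{2.5}$$

*Consequently, if $\rho=0$ then $\Delta_t\to0$ in probability. If $W$ has $K$ points, learning fails with probability at most $\min\{1,(K-1)\rho\}$.*

**Proof.** By compactness, $d_t=\operatorname{dist}(w_t,C)\to0$ and $v=\min_Cr_\theta$. Since $r_\theta=\bar r_\infty$ on $C$, the value $v$ is $D_\infty$-measurable. When $\xi_t(d_t)<1$, comparison of $w_t$ with a minimizer of $r_\theta$ on $C$ gives

$$r_\theta(w_t)\le v+\epsilon_t+2\xi_t(d_t).$$

Lemma 3 and the definition of $v$ give the convergence in probability.

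Fix $w$ and consider the countably many convex sets

$$\Gamma=\{g:g(w)\le a-2\epsilon,\ \ g\ge a+2\epsilon\text{ on }U\},$$

where $a$ and $\epsilon>0$ are rational and $U$ is a finite union of basic open sets. Take a sample path on which Lemma 3 holds and Lemma 4 holds for all these sets. Suppose that $\pi_\infty\{r_{\theta'}(w)<v\}>\rho$.

Choose $a$ and $\epsilon$ with $a+2\epsilon<v$ and $\pi_\infty\{r_{\theta'}(w)\le a-2\epsilon\}>\rho$. Almost every $r_{\theta'}$ is at least $v$ on $C$, and so exceeds $a+2\epsilon$ on some neighborhood of $C$. Hence $\pi_\infty(r_{\theta'}\in\Gamma)>\rho$ if $U$ contains $C$ and lies in a small enough neighborhood of it.

By (2.3) and Lemma 4, infinitely often $\hat r_t(w)\le a-\epsilon$ while $\hat r_t\ge a+\epsilon$ on $U$. Once $\epsilon_t<2\epsilon$, this forces $w_t\notin U$, which contradicts $d_t\to0$. This proves (2.5).

If $\rho=0$, apply (2.5) on a countable dense subset of $W$. If $W$ has $K$ points, sum (2.5) over the at most $K-1$ points outside $C$. □

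The case $n_t=1$ is Thompson sampling with simulated errors. It is thus consistent for every proper prior and every compact set of settings, under Condition A.

**Theorem 2** *Consider the plain rule in problems without covariates.*

1. *If $m_t\to\infty$, the supremum of the probability that learning fails, over problems with $K\ge2$ settings, equals $\min\{1,(K-1)\rho\}$.*
2. *$\Delta_t\to0$ in probability in every problem if and only if $m_t\to\infty$ and $\rho=0$.*
3. *No schedule gives $\Delta_t\to0$ almost surely in every problem.*

**Proof.** We use two problems, both with $L=y\in[0,1]$.

*The noise problem.* The parameter is known and $W=\{0,1\}$. The response is $1/2$ at $w=0$ and $1/2+\gamma+e/4$ at $w=1$, where $e$ is a fair sign and $0<\gamma\le1/8$.

A sum of $m$ signs has fourth moment at most $3m^2$. By symmetry and the Paley–Zygmund inequality, it is below $-\sqrt m/2$ with probability at least $3/32$. Hence

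$$P(w_t=1\mid D_t)\ge3/32\qquad\text{whenever }\gamma\le1/(8\sqrt{m_t}).\tag{2.6}$$

Also $w_t=1$ whenever all the simulated signs are negative, which has probability $2^{-m_t}$.

*The trap problem.* Both $w$ and $\theta$ range over $\{0,\ldots,K-1\}$. Each nonzero $\theta$ has prior probability $p<1/(K-1)$. For $0<\alpha<1-p$ and $0<\eta<1$, let

$$y=\tfrac13\{e+\eta\,u(\theta,w)\},\qquad u(\theta,0)=0,\qquad u(\theta,w)=1\{\theta\ne w\}-\alpha\quad(w\ge1),$$

with $e$ uniform on $[1,2]$. When $\theta\neq0$, setting $0$ has excess loss $\alpha\eta/3$.

Setting $0$ gives no information. At any other setting there are two possible uniform laws for $y$, and a response in their overlap leaves the posterior unchanged. Call a response outside the overlap *revealing*. It has probability $\eta$, whatever $\theta$ is. Until one occurs, $\pi_t=\pi$.

The simulated errors cancel when settings are compared. So $w\ge1$ can be chosen only if a fraction at least $1-\alpha$ of the draws equal $w$. While $\pi_t=\pi$, Chernoff's bound makes this probability at most $z^{m_t}$, where

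$$z=\Big(\frac p{1-\alpha}\Big)^{1-\alpha}\Big(\frac{1-p}\alpha\Big)^{\alpha}.$$

Put $\Sigma_T=(K-1)\sum_{t\le T}z^{m_t}$, which does not depend on $\eta$. Given $\theta$, the expected number of nonzero settings in the first $T$ periods, counted up to and including the first revealing response, is at most $\Sigma_T$. The probability of a revealing response by period $T$ is therefore at most $\eta\Sigma_T$.

*Conclusions.* If $\rho>0$, take $p<\min\{\rho,1/(K-1)\}$. Since $z\to p$ as $\alpha\to0$, we can arrange that $\Sigma_\infty<\infty$. With probability at least $(K-1)p(1-\eta\Sigma_\infty)$, we have $\theta\ne0$ and $w_t=0$ eventually. Let $\eta\to0$, and then let $p$ increase to its bound. With Theorem 1, this proves part 1.

In part 2, sufficiency is Theorem 1. The trap problem shows that $\rho=0$ is necessary, and (2.6) shows that $m_t\to\infty$ is necessary.

For part 3, the trap problem handles $\rho>0$. If $\rho=0$, then $\sum2^{-m_t}=\infty$, and in the noise problem $w_t=1$ infinitely often almost surely. □

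### 2.4 Covariates and Lagged Responses

With covariates, the simulation must also explore at the right times, and the criterion becomes stricter. Call a sample path *stable* if

$$\lim_{k\to\infty}\limsup_{T\to\infty}\frac1T\#\{t\le T:|s_t|>k\}=0.$$

**Theorem 3** *If*

$$\frac1{m_t}+\frac{n_t}{\log t}\to0\quad\text{in density},\tag{2.7}$$

*then $\Delta_t\to0$ in density on almost every stable path. Conversely, if the plain rule violates (2.7), this conclusion fails with positive probability in some problem with two settings and a deterministic binary covariate.*

**Proof.** Choose a set $I$ of density one along which the sequence in (2.7) tends to zero. For any $z>0$ we have $z^{n_t}\ge t^{-1/2}$ for large $t\in I$. So $\sum z^{n_t}$ diverges over every subset of $I$ of positive upper density.

Fix $k$ and take $S_0=\{s\in S:|s|\le k\}$. Let $S^*$ be the closed set of $s\in S_0$ all of whose neighborhoods in $S_0$ are visited with positive upper density. By a finite covering argument, for each $d>0$ the periods with $s_t\in S_0$ and $\operatorname{dist}(s_t,S^*)\ge d$ have density zero.

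Consider the balls $\Gamma\subset\mathcal C(X)$ with rational radius $\epsilon$ and center in a countable dense set. Almost surely, each such ball that contains $r_\theta$ has positive $\pi_\infty$-probability. Apply Lemma 4 to such a ball and to a basic neighborhood $V$ of a point $s\in S^*$. Infinitely often, $s_t\in V$ and $\|\hat r_t-r_\theta\|\le3\epsilon$, so that $\Delta_t\le6\epsilon+\epsilon_t$. Shrink $V$ and $\epsilon$ and use compactness. It follows that for every $s\in S^*$, the set $C$ contains a point $(s,w(s))$ with $w(s)$ minimizing $r_\theta(s,\cdot)$.

Now consider the periods with $s_t\in S_0$. We may suppose that $S^*$ is nonempty, since otherwise they have density zero. After removing a set of density zero, we can choose $s_t'\in S^*$ with $|s_t-s_t'|\to0$. Both $(s_t,w_t)$ and $(s_t,w(s_t'))$ are then within some $d_t\to0$ of $C$. When $\xi_t(d_t)<1$,

$$r_\theta(s_t,w_t)\le r_\theta(s_t,w(s_t'))+\epsilon_t+2\xi_t(d_t).$$

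Uniform continuity gives $\Delta_t\le2\xi_t(d_t)+o(1)$. By Lemma 3, for each $\epsilon>0$ the periods with $|s_t|\le k$ and $\Delta_t>\epsilon$ have density zero. Let $k\to\infty$ and use stability.

If the plain rule violates (2.7), there is a set $A$ of positive upper density on which either $m_t$ is bounded or $m_t\ge c\log t$ for some $c>0$. In the first case, use the noise problem, (2.6), and the martingale strong law.

In the second case, put $s_t=1_A(t)$ and replace $u$ by $s_tu$ in the trap problem with $K=2$. Choose $p$ and $\alpha$ with $z<e^{-1/c}$, so that $\sum_{t\in A}z^{m_t}<\infty$, and take $\eta$ small. With positive probability, $\theta=1$ and $w_t=0$ for all large $t\in A$. □

The criteria of Theorems 2 and 3 differ even for nondecreasing schedules. Let $t_1=1$, $t_{j+1}=t_j+j^{t_j}$, and $m_t=t_j$ for $t_j\le t<t_{j+1}$. The $j$th block contributes $(jz)^{t_j}$ to $\sum z^{m_t}$, so $\rho=0$. But (2.7) fails on the intervals $[t_j,2t_j]$.

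### 2.5 The Best Rate

Fix $K\ge2$ and a schedule for the plain rule. Let $R_T$ be the supremum of $T^{-1}\sum_{t\le T}E\Delta_t$ over problems with no covariates, at most $K$ settings, and losses in $[0,1]$. Put $a_T=(\log\log T/\log T)^{1/2}$.

**Theorem 4** *If $m_t\sim\log t/\log\log t$, then $R_T=O(a_T)$. For every nondecreasing schedule, $\limsup_T R_T/a_T>0$.*

**Proof.** Put $N=\lceil T^{1/4}\rceil$, $\bar m=\max_{t\le T}m_t$ and $\gamma_t=K/(2\sqrt{m_t})$. Let $W_t$ be the set of settings used at least $N$ times before period $t$. At most $KN$ periods have $w_t\notin W_t$. For $w\in W_t$, let $\bar L(w)$ be the average of its first $N$ observed losses. Define

$$V_t=\min_{W_t}\bar L,\qquad f_t(\theta')=\max_{W_t}|r_{\theta'}-\bar L|,\qquad H_t=\Big\|\hat r_t-\frac1{m_t}\sum_jr_{\theta_{tj}}\Big\|,$$

with $V_t=\infty$ and $f_t=0$ if $W_t$ is empty.

The variance bound $1/4$ gives $Ef_t(\theta)\le K/(2\sqrt N)$. The same holds for each $f_t(\theta_{tj})$, because $\theta_{tj}$ and $\theta$ have the same law given $D_t$. Given $D_t$ and the parameter draws, $H_t$ has mean at most $\gamma_t$. Let

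$$A_{tw}=\{\theta':f_t(\theta')\le\gamma_t,\ r_{\theta'}(w)<V_t-5\gamma_t\}.$$

If all draws lie in $A_{tw}$ and $H_t\le2\gamma_t$, then $\hat r_t(w)<V_t-3\gamma_t\le\min_{W_t}\hat r_t$. Hence $P(w_t\notin W_t\mid D_t)\ge\frac12\pi_t(A_{tw})^{\bar m}$. Summing over $t$ and using Jensen's inequality,

$$\frac1T\sum_{t\le T}P(\theta\in A_{tw})\le\Big(\frac{2KN}T\Big)^{1/\bar m}=(\log T)^{-3/4+o(1)}.$$

If $w_t\in W_t$, then $r_\theta(w_t)\le V_t+f_t(\theta)+2m_t^{-1}\sum_jf_t(\theta_{tj})+2H_t$. If $f_t(\theta)\le\gamma_t$ and $\theta$ lies in no $A_{tw}$, then $\min r_\theta\ge V_t-5\gamma_t$. Since $P\{f_t(\theta)>\gamma_t\}\le(m_t/N)^{1/2}$,

$$E\Delta_t\le7\gamma_t+\frac{3K}{2\sqrt N}+\Big(\frac{m_t}N\Big)^{1/2}+P(w_t\notin W_t)+\sum_wP(\theta\in A_{tw}).$$

Averaged over $t\le T$, the first term is $O(a_T)$ and the others are $o(a_T)$.

Now let $m_t$ be nondecreasing, and suppose that $R_T=o(a_T)$. By (2.6), $R_T\ge3/(256\sqrt{m_T})$. Hence $m_t\ge16\log t/\log\log t$ for all $t$ beyond some $t_0\ge16$.

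Use the trap problem with two settings, $\alpha=1/2$ and $p=\frac14(\log T)^{-1/4}$. Then $z\le(\log T)^{-1/8}$, so $z^{m_t}\le t^{-2}$ for $t_0<t\le T$, and $\Sigma_T\le t_0+1$. With $\eta=1/(2t_0+2)$, this gives

$$R_T\ge\frac{p\eta}6\Big(\frac12-\frac{t_0+1}T\Big).$$

The right side has order $(\log T)^{-1/4}$, which contradicts $R_T=o(a_T)$. □

## 3 Examples

The asymmetric quadratic and linear losses with target $a$ are

$$L(y)=(y-a)_+^{j}+c\,(a-y)_+^{j},\qquad c>0,\tag{3.1}$$

with $j=2$ and $j=1$, respectively.

### 3.1 Regression With Lagged Responses

Consider the ARX model

$$y_t=\psi_1y_{t-1}+\cdots+\psi_qy_{t-q}+w_t'\beta+\sigma e_t,$$

with standard normal errors, known initial values, and $w_t$ in a compact set. As in Chen, Geisser and Geyer (1993), $\psi$ is uniform on the stationarity region and independent of $(\beta,\sigma^{-2})$, which has a normal-gamma prior. We take the gamma shape greater than one, so that $E\sigma^2<\infty$.

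Their Theorem 6 shows that the three-block Gibbs sampler is ergodic. A sufficiently long warm-up, depending on the data, therefore achieves (2.2).

**Theorem 5** *In this model, let the loss be (3.1) or the indicator that $y$ misses a target interval. Use the Gibbs sampler with a fixed spacing and a warm-up satisfying (2.2). If $m_t\to\infty$ and $m_t=o(\log t)$, then $T^{-1}\sum_{t\le T}\Delta_t\to0$ almost surely.*

**Proof.** Let $s_t$ be the vector of lagged responses. On compact sets the loss is bounded by a multiple of $1+|\beta|^2+\sigma^2e^2$. The response has a density, so Condition A holds. Since $n_t=O(m_t)$, so does (2.7).

The autoregression is stable and the inputs are bounded. Hence $|s_t|\le B(1+\sum_{i<t}\lambda^{t-i}|e_i|)$ for some $B$ and $\lambda<1$ depending on the parameter. By Jensen's inequality and the strong law, the Cesàro means of $|s_t|^4$ are almost surely bounded.

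The path is therefore stable, and Theorem 3 gives $\Delta_t\to0$ in density. Since $\Delta_t=O(1+|s_t|^2)$, the Cesàro means of $\Delta_t^2$ are bounded. The Cauchy–Schwarz inequality then gives the result. □

No condition on the excitation of the regressors is needed.

### 3.2 Regression With a Bounded Dose

A particular model may tolerate a positive radius. Let

$$y_t=\beta w_t+e_t,\qquad0\le w_t\le1,$$

where $e_t$ is $N(0,\sigma^2)$ with $\sigma$ known, and $\beta$ has a nondegenerate normal prior. Let $L$ be given by (3.1). Suppose that $EL'(e)<0$, so that raising the untreated response is desirable.

The function $F(u)=E\exp\{uL'(e)\}$ is finite and convex, has $F'(0)<0$, and tends to infinity as $u\to\infty$. It is therefore minimized at some $u^*>0$. Put $\rho_c=F(u^*)\in(0,1)$.

**Theorem 6** *In this model, the plain rule with $m_t\to\infty$ has $\Delta_t\to0$ in probability if and only if $\rho\le\rho_c$.*

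**Proof.** The posterior is $N(\mu_t,\tau_t^2)$, where $\tau_t^{-2}=\tau_1^{-2}+\sigma^{-2}\sum_{i<t}w_i^2$, and the martingale $\mu_t$ converges. Write $(\beta_j,e_j)$ for the simulated pairs in period $t$. The function $\hat r_t$ is convex. At any fixed $w$ it almost surely has derivative $m_t^{-1}\sum_j\beta_jL'(\beta_jw+e_j)$.

*Suppose $\rho\le\rho_c$.* We first show that $\sum w_t^2=\infty$ almost surely. On a path where this sum is finite, the posterior has a nondegenerate normal limit.

Define a second law $Q_t$ for the simulation. The pairs remain independent and $\beta_j$ still has law $\pi_t$. When $\beta_j<0$, the density of $e_j$ is multiplied by $\exp\{u^*L'(e_j)\}/\rho_c$. Under this tilted density, $L'(e_j)$ has mean zero. The Kullback–Leibler divergence of $Q_t$ from the actual law $P_t$ is thus

$$m_t\,\pi_t(\beta<0)\log(1/\rho_c).$$

For large $t$ this is at most $\kappa m_t$, for some $\kappa<\log(1/\rho_c)$.

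The $Q_t$-mean of $\beta_jL'(\beta_jw+e_j)$ is continuous in $(\mu_t,\tau_t,w)$. At the limiting posterior and $w=0$, it equals $E(\beta_+)\,EL'(e)<0$. So for some rational $w^\circ\in(0,1)$ it is eventually below a negative constant, while the variance stays bounded. By Chebyshev's inequality, the event $E_t=\{\hat r_t'(w^\circ)<0\}$ has $Q_t(E_t)\to1$.

The data processing inequality gives

$$Q_t(E_t)\log\frac1{P_t(E_t)}\le\kappa m_t+\log2.$$

For any $z\in(\rho_c,e^{-\kappa})$ it follows that $P_t(E_t)\ge z^{m_t}$ eventually. These probabilities are not summable. The conditional Borel–Cantelli lemma, applied for all rational $w^\circ$, gives $w_t\ge w^\circ$ infinitely often. This contradicts $\sum w_t^2<\infty$.

Hence $\tau_t\to0$ almost surely, and $\beta$ is $D_\infty$-measurable. The conditional probability in (2.5) is then zero or one. Since $\rho<1$, it is zero for every rational $w$, and Theorem 1 gives $\Delta_t\to0$ in probability.

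*Suppose $\rho>\rho_c$,* and fix $z\in(\rho_c,\rho)$. A positive dose requires $\sum_j\beta_jL'(e_j)\le0$. When $\mu_t<0$, Markov's inequality gives

$$P(w_t>0\mid D_t)\le\Big\{\int F(u^*\beta/\mu_t)\,d\pi_t(\beta)\Big\}^{m_t}.$$

We have $F(u)\le Be^{Bu^2}$ for some $B$. By dominated convergence, the integral tends to $\rho_c$ as $\mu_t/\tau_t\to-\infty$. It is therefore at most $z$ whenever $\mu_t/\tau_t\le-H$, for a constant $H$.

The first dose is positive if all $\beta_j>0$ and all $e_j<a$. The first response has full support. So with positive probability $\beta>0$, $w_1>0$ and $\mu_2/\tau_2\le-H$.

A zero dose leaves the posterior unchanged. With conditional probability at least $\prod_{t\ge2}(1-z^{m_t})>0$, all later doses are therefore zero. Zero is not optimal, because $r_\beta'(0)=\beta EL'(e)<0$. □

The critical radius does not depend on the prior mean or variance. For symmetric quadratic loss with $a>0$, it is $\rho_c=\exp\{-a^2/(2\sigma^2)\}$.

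## 4 Numerical Illustration

Take the plain rule with $m_t\sim c\log t$, so that $\rho=e^{-1/c}$. By Theorem 2, this is the worst-case probability of failure with two settings. By Theorem 6, the rule learns the optimal dose under symmetric quadratic loss exactly when $c\le2\sigma^2/a^2$. Table 1 evaluates both formulas.

**Table 1.** Logarithmic schedules

| $c$ | 0.1 | 0.2 | 0.5 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|---|---|
| Worst-case failure probability | 0.000045 | 0.0067 | 0.135 | 0.368 | 0.607 | 0.819 | 0.905 |
| Largest $a/\sigma$ for which the dose is learned | 4.47 | 3.16 | 2.00 | 1.41 | 1.00 | 0.63 | 0.45 |

The permitted growth is slow. If the target lies one standard deviation above the untreated mean, then $2\log t$ draws per period lead to the optimal dose. With $3\log t$ draws, there is a positive probability that a useful treatment is abandoned forever.

## 5 Discussion

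In repeated control, simulated errors and simulated parameters have different roles. The errors must become numerous for the expected loss to be evaluated accurately. For learning to be guaranteed in every problem, independent parameter draws must remain few enough that they occasionally all favor a neglected setting.

Pairing one error with each parameter draw forces a compromise, whose cost is the logarithmic rate in Theorem 4. For comparison, Thompson sampling with exact expected losses has average excess loss $O(T^{-1/2})$ on the same problems (Russo and Van Roy, 2016). Theorems 1 and 3 show that the guarantees survive any amount of extra computation spent on the warm-up or on more errors per parameter draw.

The results have several limits. Necessity is proved only for the plain rule. We assume a compact set of settings, a correct proper prior, and deterministic schedules, and we have not shown that a warm-up of fixed length satisfies (2.2). In dynamic models, the standard of comparison is the one-step rule with known parameter at the states actually visited, so the theorems make no claim about the dynamic programming solution.
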